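\documentclass[11pt,a4paper,fleqn]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathcal{H}_\beta}
\newcommand{\bv}{\mathbf{v}}

\title{Horvitz--Thompson estimators for rough functional data: sharp uniform rates and the critical H\"older exponent for confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under conditions on the second order inclusion probabilities, the Horvitz--Thompson estimator of a mean curve is known to be uniformly root-$n$ consistent when the trajectories are H\"older in quadratic mean with exponent $\beta>1/2$. We determine its worst-case expected uniform error, up to constants, for every $\beta\in(0,1]$ and every even order $r$ up to which the correlations of the design are controlled. The sampling fraction is supposed to have a limit in $(0,1)$ and the inclusion probabilities to be bounded below. The error is of order $n^{-1/2}$ if $\beta>1/r$ and $n^{-r\beta/2}$ if $\beta<1/r$. At $\beta=1/r$ it depends on $r$ modulo 4: it is $n^{-1/2}\log n$ for $r=2,6,10,\ldots$ and $n^{-1/2}(\log n)^{1-1/r}$ for $r=4,8,12,\ldots$ The lower bounds are attained by fixed-size designs having exactly the inclusion probabilities of simple random sampling up to order $r+1$. For each $\beta\le 1/r$ we give such an example in which the finite-dimensional Central Limit Theorem holds and the covariance function is estimated consistently, yet the coverage of the usual confidence bands tends to zero. When $\beta<1/r$ and the limiting sampling fraction is below one half, no other estimator has a better worst-case rate.
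\end{abstract}

\medskip

\noindent \textbf{keywords.}
Functional Central Limit Theorem; Higher order inclusion probabilities; Limited independence; Maximal inequality; Nonnegative polynomials; Survey sampling.

\section{Introduction}

When the units of a survey are curves, such as the load profiles recorded by electricity meters, one wants to know the accuracy of the estimated mean at all instants simultaneously. A complex sampling design is usually described only through its first few orders of inclusion probabilities. Orders one and two determine the variance at each instant, but not the size of the largest error over time. That has to be controlled with the help of the regularity of the curves.

Cardot \& Josserand (2011) showed that a H\"older condition in quadratic mean with exponent $\beta>1/2$ is enough. Under second order conditions on the design they obtained uniform root-$n$ consistency of the Horvitz--Thompson estimator, and they passed from the Central Limit Theorem for real variables to a functional one. Regularity conditions of the same kind underlie the extensions to noisy curves (Cardot, Degras \& Josserand, 2013), and to model-assisted estimators and high entropy designs (Cardot, Goga \& Lardin, 2013, 2014). Boistard \textit{et al.} (2017) treated distribution functions by means of correlations up to order four. General classes of functions were studied by Bertail \textit{et al.} (2017) and Han \& Wellner (2021), with observations drawn independently from a superpopulation model. These are all sufficient conditions. We are not aware of a lower bound saying how much regularity a fixed population of curves must have.

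This paper finds the exact exchange between regularity and knowledge of the design, for a limiting sampling fraction in $(0,1)$ and inclusion probabilities bounded below. If correlations are controlled up to an even order $r$, the critical exponent is $1/r$, and we obtain the worst-case rate above, at and below it. In particular, the condition $\beta>1/2$ of Cardot \& Josserand cannot be weakened to $\beta=1/2$. Under the usual fourth order conditions it can be weakened to $\beta>1/4$ and no further.

The critical exponent is the difficult case. Chaining bounds the loss there by a factor $\log n$. For $r=2$ this is the factor in the Rademacher--Menshov inequality (Menshov, 1923). The closest earlier result is that of Narayanan (2018), who proved that it is attained by the partial sums of pairwise independent signs. With four-wise independent signs, partial sums suffer no loss (Braverman \textit{et al.}, 2017). In survey terms these results concern samples of random size and one family of step trajectories, which has exponent $1/2$ in quadratic mean. We treat every order, with samples of fixed size and with examples in which each trajectory is H\"older. We find that chaining is sharp when $r/2$ is odd but not when $r/2$ is even, the true factor then being $(\log n)^{1-1/r}$. The upper bound adapts an idea from Erd\H{o}s's theorem on infinite Sidon sequences (Halberstam \& Roth, 1966, Ch.~II). The lower bounds come from an inequality for the coefficients of nonnegative polynomials, applied to a random vector indexed by a tree.

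\section{Notation and basic properties}

Each unit $k$ of the population $U_N=\{1,\ldots,N\}$ carries a deterministic continuous function $Y_k$ on $[0,1]$. A sample $s$ of fixed size $n$ is drawn. We write $I_k$ for the indicator of $k\in s$ and $\pi_k=\E(I_k)$. The mean curve and its Horvitz--Thompson estimator are
\[
\mu_N(t)=\frac1N\sum_{k\in U_N}Y_k(t),\qquad
\widehat\mu_N(t)=\frac1N\sum_{k\in U_N}\frac{I_k}{\pi_k}Y_k(t).
\]
We denote by $\widehat\gamma_N(t,t')$ the usual unbiased Horvitz--Thompson estimator of the covariance function of $\widehat\mu_N$. The sup norm is $\|\cdot\|_\infty$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. The letters $c$ and $C$ stand for positive constants that may change from line to line. They depend only on $r$, $\beta$ and the constants in the assumptions below.

We call a design of fixed size $n$ \emph{simple to order $j$} if
\[
\Pa(S\subset s)=\frac{n(n-1)\cdots(n-|S|+1)}{N(N-1)\cdots(N-|S|+1)}
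\quad\mbox{for all } S\subset U_N \mbox{ with } |S|\le j .
\]
Polynomials of degree at most $j$ in the $I_k$ then have the same expectation as under simple random sampling without replacement. If $j\ge2$, then $\widehat\gamma_N$ is $n^{-1}-N^{-1}$ times the sample covariance function.

We shall need one identity for simple random sampling. Let $f_j(u)=\E\prod_{k\le j}(u-I_k)$, so that $f_0=1$ and $f_1(u)=u-n/N$. We have
\[
\E(I_{j+1}\mid I_1,\ldots,I_j)=\frac{n-\sum_{k\le j}I_k}{N-j},\qquad
\E\Big\{I_1\prod_{k\le j}(u-I_k)\Big\}=(u-1)(uf_{j-1}-f_j).
\]
By exchangeability it follows that, for $1\le j<N$,
\begin{equation}\label{eq:rec}
(N-j)f_{j+1}(u)=\{(N-2j)u-n+j\}f_j(u)-ju(1-u)f_{j-1}(u).
\end{equation}

\section{Asymptotic properties}

\subsection{Assumptions}

The populations are nested and $N$ tends to infinity. Throughout the paper, $r=2h\ge2$ is a fixed even integer and $\beta\in(0,1]$.

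\medskip
\noindent{\it Assumption} 1. The ratio $n/N$ tends to $\pi\in(0,1)$.

\medskip
\noindent{\it Assumption} 2. For all $N$, $\min_k\pi_k\ge\lambda>0$ and
\[
\Big|\E\prod_{k\in S}(I_k-\pi_k)\Big|\le C_1N^{-\lfloor |S|/2\rfloor}
\quad\mbox{for all } S\subset U_N \mbox{ with } 2\le|S|\le r .
\]

\noindent{\it Assumption} 3. For all $N$ and all $t,t'\in[0,1]$,
\[
\frac1N\sum_{k\in U_N}Y_k(0)^2\le C_2,\qquad
\frac1N\sum_{k\in U_N}\{Y_k(t)-Y_k(t')\}^2\le C_3|t-t'|^{2\beta}.
\]

For $r=2$, Assumption 2 is the covariance condition of Cardot \& Josserand (2011). For $r=4$ it is equivalent, under Assumption 1, to conditions (C1)--(C4) of Boistard \textit{et al.} (2017). Taking $u=n/N$ in (\ref{eq:rec}) gives $f_j(n/N)=O(N^{-j/2})$ by induction, so Assumption 2 holds for every design that is simple to order $r$.

Assumption 3 is the regularity condition of Cardot \& Josserand without the restriction $\beta>1/2$. Our examples satisfy more: each trajectory belongs to
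\[
\Hb=\{f:\ |f(0)|\le1,\ |f(t)-f(t')|\le|t-t'|^\beta \mbox{ for all } t,t'\in[0,1]\}.
\]

\subsection{Uniform rates of convergence}

Define
\[
\rho_n=\begin{cases}
1, & \beta>1/r,\\
\log n, & \beta=1/r,\quad r\equiv2 \pmod 4,\\
(\log n)^{1-1/r}, & \beta=1/r,\quad r\equiv0 \pmod 4,\\
n^{(1-r\beta)/2}, & \beta<1/r.
\end{cases}
\]
The next two propositions are the main result. All proofs are in the Appendix.

\begin{proposition}\label{prop:upper}
Under Assumptions 1--3, for all large $N$,
\[
n^{1/2}\,\E\|\widehat\mu_N-\mu_N\|_\infty\le C\rho_n .
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Let Assumption 1 hold. There are a sequence $(Y_k)_{k\ge1}$ in $\Hb$ and designs that are simple to order $r+1$ such that, for all large $N$,
\[
n^{1/2}\,\E\|\widehat\mu_N-\mu_N\|_\infty\ge c\rho_n .
\]
\end{proposition}

Three natural strengthenings of the assumptions therefore leave the rate unchanged: controlling the next odd order, prescribing the inclusion probabilities to be those of simple random sampling, and imposing the H\"older condition on every curve. Below the critical exponent, and for $\pi<1/2$, changing the estimator does not help either.

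\begin{proposition}\label{prop:minimax}
Let Assumption 1 hold with $\pi<1/2$, and let $\beta<1/r$. For all large $N$ there is a design, simple to order $r+1$, for which
\[
\inf_{\widetilde\mu}\ \sup_{Y_1,\ldots,Y_N\in\Hb}\E\|\widetilde\mu-\mu_N\|_\infty\ge c\,n^{-r\beta/2}.
\]
The infimum is over all estimators based on the design, the sample $s$ and the curves $Y_k$, $k\in s$.
\end{proposition}

\subsection{Asymptotic normality and failure of confidence bands}

Let $X_N=n^{1/2}(\widehat\mu_N-\mu_N)$. The same exponent decides whether finite-dimensional normality implies a functional Central Limit Theorem.

\begin{proposition}\label{prop:clt}
Let Assumption 1 hold.

(a) Suppose that $\beta>1/r$ and that Assumptions 2 and 3 hold. Then $(X_N)$ is tight in $C[0,1]$. If its finite-dimensional distributions have Gaussian limits, it converges in $C[0,1]$ to a Gaussian process.

(b) Suppose that $\beta\le1/r$. There are a sequence $(Y_k)_{k\ge1}$ in $\Hb$, with $\|\mu_N\|_\infty\to0$, and designs that are simple to order $r+1$, such that:
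\begin{itemize}
\item[(i)] the finite-dimensional distributions of $X_N$ converge to those of the centred Gaussian process with constant covariance function $1-\pi$;
\item[(ii)] $\E\sup_{t,t'}|n\widehat\gamma_N(t,t')-(1-\pi)|\to0$;
\item[(iii)] $\|X_N\|_\infty\to\infty$ in probability.
\end{itemize}
\end{proposition}

Part (a) is a routine extension of the tightness argument of Cardot \& Josserand. In the situation of (b), pointwise confidence intervals are asymptotically exact. However, the band $\widehat\mu_N(t)\pm c_N\widehat\gamma_N(t,t)^{1/2}$ has coverage tending to zero for every factor $c_N=O_p(1)$, even one computed from the data. This includes the factor $\{2\log(2/\alpha)\}^{1/2}$ that they propose for level $1-\alpha$.

Suppose now that the curves are read on a grid of mesh $\delta$ and interpolated linearly. By the Cauchy--Schwarz inequality, this changes $\widehat\mu_N$ by at most $C\delta^\beta$ in sup norm. Under the condition $n\delta^{2\beta}\to0$ of Cardot \& Josserand, all our statements about $\widehat\mu_N$ therefore hold for the interpolated estimator. With $r=2$, they show that both its uniform root-$n$ consistency and its functional Central Limit Theorem can fail at $\beta=1/2$.

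\section{Least favourable sampling designs}\label{sec:designs}

Random signs are \emph{$j$-wise independent} if any $j$ of them are independent and uniform on $\{-1,1\}$. Group the units in pairs $\{2i-1,2i\}$, $i\le N/2$, and let $(\sigma_i)$ be $(r+1)$-wise independent signs. Independently, draw a simple random sample $s_0$ of size $n$. Put $D_i=1$ if $s_0$ contains exactly one unit of pair $i$, and $D_i=0$ otherwise. In each pair with $D_i=1$, select unit $2i-1$ if $\sigma_i=1$ and unit $2i$ if $\sigma_i=-1$. Leave the rest of $s_0$ unchanged. We call this the \emph{paired design}.

With fully independent signs it is simple random sampling. Given $s_0$, a product of $r+1$ indicators involves at most $r+1$ signs. Hence the paired design is simple to order $r+1$. It remains to choose the signs and the curves.

\begin{proposition}\label{prop:signs}
Let $\beta\le1/r$, let $m=2^b$ with $b\to\infty$, and let $\omega=\omega_b$ be an integer in $[1,b]$. For large $b$ there are $(r+1)$-wise independent signs $\sigma_1,\ldots,\sigma_m$, a random instant $\tau$, and deterministic functions $y_1,\ldots,y_m\in\Hb$ vanishing at $0$, such that $\max_i\|y_i\|_\infty\to0$ and
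\[
\Pa\Big\{m^{-1/2}\Big|\sum_{i=1}^m\sigma_iy_i(\tau)\Big|\ge c\,\omega^{-1/r}\rho_m\Big\}\ge1-e^{-\omega}-o(1).
\]
\end{proposition}

For $\beta<1/r$ this follows from a classical construction: for $m=2^b$ large, there are $m$ signs that are $(2h+1)$-wise independent on a uniform probability space with
\begin{equation}\label{eq:abi}
L_m=2(2m)^h
\end{equation}
points (Alon \textit{et al.}, 1986). One short time interval is reserved for each of these points.

For $\beta=1/r$, a single time scale contributes only a bounded amount. The errors at about $\log m$ scales must add up at the same instant, and this must be invisible in the moments of order at most $r$. As is usual for limited independence (see Peled \textit{et al.}, 2011), linear programming duality turns the requirement into an inequality for nonnegative polynomials.

Consider the Gauss--Hermite quadrature rule with $2r+1$ nodes. It is a probability law on a finite set $\Omega$, and its moments up to order $4r$ are those of $N(0,1)$. For a finite set $V$, let $\xi=(\xi_v)_{v\in V}$ have independent coordinates with this law. Every polynomial of degree at most $r$ on $\R^V$ can be written as $P=\sum_{|\alpha|\le r}c_\alpha H_\alpha$, where the normalised Hermite polynomials $H_\alpha(\xi)$ are orthonormal. Let $\mathcal P_+$ be the set of those $P$ that are nonnegative on $\Omega^V$.

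\begin{proposition}\label{prop:riesz}
Let $(G_u)$ be disjoint subsets of $V$, and let $\mathcal A_u=\{\alpha:\ |\alpha|\le r,\ \sum_{v\in G_u}\alpha_v>h\}$. For every $P\in\mathcal P_+$,
\[
\sum_u\Big(\sum_{\alpha\in\mathcal A_u}c_\alpha^2\Big)^{1/2}\le2^h9^r\,\E P(\xi).
\]
\end{proposition}

The constant does not depend on the number of groups. The proof uses Riesz products, as in Sidon's theorem on lacunary series.

We apply this inequality on a tree. Let $\nu(j)$ be the exponent of 2 in the integer $j$, and put
\[
g_j=2^{h\{\nu(j)+1\}^2},\qquad B_j=g_j^8,\qquad T_l=B_1\cdots B_l .
\]
Consider the rooted tree of depth $K$ in which each node of level $j-1$ has $B_j$ children. Let $V$ be the set of nodes other than the root, $|v|$ the level of $v$, and $M$ the cardinality of $V$. At most $K2^{-i}$ integers $j\le K$ have $\nu(j)=i$, so $2^K\le M\le e^{CK}$.

Independently for each node of level $j-1$, assign multipliers $\eta_w$ to its $B_j$ children by permuting uniformly at random the list
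\begin{equation}\label{eq:list}
(1,0,\ldots,0)\ \mbox{ if $h$ is even},\qquad
(1,\underbrace{-g_j^{-1/h},\ldots,-g_j^{-1/h}}_{g_j \text{ times}},0,\ldots,0)\ \mbox{ if $h$ is odd}.
\end{equation}
Following the multipliers equal to 1 from the root gives a uniformly distributed path, the \emph{main path}. For a node $v$ of level $l$, reached from the root through $w_1,\ldots,w_l=v$, define
\[
z_v=T_l^{1/r}\prod_{j=1}^l\eta^{(l)}_{w_j},\qquad
\eta^{(l)}_{w_j}=\begin{cases}\eta_{w_j}, & l<j+2^{\nu(j)},\\ 1\{\eta_{w_j}=1\}, & \mbox{otherwise}.\end{cases}
\]
Thus $z_v=T_{|v|}^{1/r}$ on the main path, and a negative multiplier at level $j$ acts for $2^{\nu(j)}$ levels.

\begin{proposition}\label{prop:tree}
Let $A_K=K$ if $h$ is even and $A_K=1$ if $h$ is odd. If $P\in\mathcal P_+$ and $P_r$ is its homogeneous part of degree $r$, then
\[
\E P_r(z)\le CA_K\,\E P(\xi).
\]
\end{proposition}

This is where $r$ modulo 4 enters. For odd $h$, the $h$th powers of the list (\ref{eq:list}) sum to zero, which removes the factor $K$. For even $h$ no such cancellation is possible, and the positivity of $h$th powers is what yields the improved upper bound. In both cases the main path produces an error of order $KA_K^{-1/r}$, with $K$ of order $\log m$.

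\section{An illustration with orders two and four}

Take $r=2$, $N=2m$ and $n=m$, where $m$ is a power of 2, and let $(a_{ei})$ be a Hadamard matrix of order $m$. Let $\sigma$ be a random row multiplied by a random sign. The paired design is then simple to order three. Divide $[0,1]$ into $m$ equal intervals, and on interval $e$ let $Y_{2i-1}=-Y_{2i}$ be a tent of signed height $a_{ei}m^{-\beta}/2$. If row $e$ is drawn, the absolute error at the middle of interval $e$ is $m^{-1-\beta}\sum_iD_i/2$. Since $\E(D_i)=m/(2m-1)$, the expected uniform error exceeds $m^{-\beta}/4$. For $N=16384$, the error at that instant is about 64 pointwise standard deviations.

Now take curves with $\beta=1/4$. The worst-case error is of order $n^{-1/4}$ over designs that are simple to order two or three. It is of order $n^{-1/2}(\log n)^{3/4}$ for order four or five, and $n^{-1/2}$ from order six onwards.

\section{Concluding remarks}

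In our examples the design and the curves are adapted to each other. They show what inclusion probabilities of bounded order can guarantee, and are not evidence against standard designs. Simple random sampling satisfies Assumption 2 for every $r$, so any $\beta>0$ suffices for it.

Some questions remain. We do not know whether Proposition \ref{prop:minimax} holds for all $r$ when $\pi\ge1/2$, nor whether another estimator can avoid the logarithmic factor at $\beta=1/r$. Sampling fractions that tend to zero have not been considered.

\appendix

\section*{Appendix: proofs}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
\emph{Step 1: comparison with independent sampling.}
Let $y(t)=N^{-1/2}\{Y_k(t)\}_{k\le N}\in\R^N$, so that $|y(0)|\le C$ and $|y(t)-y(t')|\le C|t-t'|^\beta$. Let $I'_k$ be independent Bernoulli variables with mean $1/2$, independent of $s$. Put
\[
x_k=2I_kI'_k/\pi_k-1,\qquad X(t)=\langle x,y(t)\rangle .
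\]
Then $\E(X\mid s)=N^{1/2}(\widehat\mu_N-\mu_N)$, and by Jensen's inequality it suffices to bound $\E\|X\|_\infty$.

Each $x_k$ takes two values, is centred, is bounded by $2/\lambda$ and has variance at least 1. Write $x^S=\prod_{k\in S}x_k$. Assumption 2 gives $|\E x^S|\le CN^{-\lfloor|S|/2\rfloor}$ for $|S|\le r$. Since $x_k^2$ is an affine function of $x_k$ with bounded coefficients,
\[
|\E(x^Sx^{S'})|\le CN^{-|S'\setminus S|}\qquad\mbox{whenever } |S|=|S'|\le h .
\]
For each $j\le h$, the Gram matrix of the $x^S$ with $|S|=j$ thus has bounded absolute row sums, and hence bounded operator norm. It follows that $\E(\sum_{|S|\le h}a_Sx^S)^2\le C\sum a_S^2$.

Let $x^*$ have independent coordinates with the same marginal laws as $x$. On the support of $x^*$, a polynomial $Q$ of degree at most $h$ equals some $\sum_{|S|\le h}a_Sx^S$, and $\E Q(x^*)^2\ge\sum a_S^2$. Therefore
\begin{equation}\label{eq:comp}
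\E Q(x)^2\le C\,\E Q(x^*)^2 .
\end{equation}
Taking $Q=\langle a,\cdot\rangle^h$ and using Hoeffding's inequality, we get
\begin{equation}\label{eq:mom}
\E\langle a,x\rangle^r\le C\,\E\langle a,x^*\rangle^r\le C|a|^r,\qquad a\in\R^N .
\end{equation}

\emph{Step 2: chaining.}
Apply (\ref{eq:mom}), and the bound $|x|\le CN^{1/2}$, to the $2^l$ dyadic increments of $X$ of length $2^{-l}$. This gives
\[
\E\|X\|_\infty\le C+C\sum_{l\ge1}2^{-l\beta}\min(2^{l/r},N^{1/2}).
\]
The right side is $O(1)$, $O(\log N)$ or $O\{N^{(1-r\beta)/2}\}$ according as $\beta>1/r$, $\beta=1/r$ or $\beta<1/r$. In the rest of the proof we may therefore suppose that $\beta=1/r$ and that $h$ is even.

\emph{Step 3: a tensor bound.}
Let $\Pi$ be a deterministic orthogonal projection of rank $d$ and let $W$ be an event with $d^{h^2}\Pa(W)\le1$. We claim that
\begin{equation}\label{eq:tensor}
\big|\E\{(\Pi x)^{\otimes h}1_W\}\big|^2\le C\,\Pa(W).
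\end{equation}
By (\ref{eq:mom}) and Minkowski's inequality, $\E|\Pi x|^r$ and $\E|\Pi x^*|^r$ are at most $Cd^{r/2}$. Let $\Phi_h$ be a symmetric tensor of order $h$ and norm 1 over the range of $\Pi$. Define symmetric tensors $\Phi_{h-1},\ldots,\Phi_0$ over this range, in that order, by requiring that $Q(x)=\sum_{i\le h}\langle\Phi_i,x^{\otimes i}\rangle$ satisfy $\E\nabla^iQ(x^*)=0$ for $0\le i<h$. This is the Appell polynomial of $\Phi_h$. Each $\Phi_i$ is a fixed linear combination of the contractions of $\Phi_j$ with $\E(\Pi x^*)^{\otimes(j-i)}$, $j>i$. Hence $|\Phi_i|\le Cd^{(h-i)/2}$.

The Efron--Stein inequality bounds the variance of $F(x^*)$ by half the sum over $k$ of the mean squared change caused by resampling $x_k^*$. If $F$ is a polynomial of degree at most $h$, Taylor's formula and the boundedness of the $x_k^*$ then give
\[
\mathrm{var}\,F(x^*)\le C\sum_{j\ge1}\E|\nabla^jF(x^*)|^2 .
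\]
Applying this to the entries of $\nabla^iQ$, which are centred, yields $\E|\nabla^iQ(x^*)|^2\le C\sum_{j>i}\E|\nabla^jQ(x^*)|^2$ for $i<h$. As $\nabla^hQ=h!\,\Phi_h$, downward induction and (\ref{eq:comp}) give $\E Q(x)^2\le C$. By H\"older's inequality,
\begin{align*}
\E\{\langle\Phi_h,x^{\otimes h}\rangle1_W\}
&\le\E\{|Q(x)|1_W\}+\sum_{i<h}|\Phi_i|\,\E(|\Pi x|^i1_W)\\
&\le C\,\Pa(W)^{1/2}+Cd^{h/2}\,\Pa(W)^{1/2+1/r}\ \le\ C\,\Pa(W)^{1/2}.
\end{align*}
Taking the supremum over $\Phi_h$ proves (\ref{eq:tensor}).

\emph{Step 4: localising the maximum.}
Choose a maximiser of $X$ as a function of $x$. On an enlarged probability space it can be written as $F(\zeta)$, with $\zeta$ uniform on $[0,1)$ and $F:[0,1)\to[0,1]$ nondecreasing. Put $\zeta_l=2^{-l}\lfloor2^l\zeta\rfloor$. Let $\mathcal D_l$ be the set of dyadic intervals of length $2^{-l}$, and define
\[
b_J=\E(x\mid\zeta\in J),\qquad e_l=\Big(4^{-l}\sum_{J\in\mathcal D_l}|b_J|^r\Big)^{1/r}.
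\]
On the event $\zeta\in J$, where $J\in\mathcal D_l$, the vector $y\{F(\zeta_l)\}-y\{F(\zeta_{l-1})\}$ has a constant value $d_J$. The nonzero $d_J$ are increments of $y$ over intervals with disjoint interiors, so $\sum_{J\in\mathcal D_l}|d_J|^r\le C$. H\"older's inequality gives
\[
\E[X\{F(\zeta_l)\}-X\{F(\zeta_{l-1})\}]=2^{-l}\sum_{J\in\mathcal D_l}\langle b_J,d_J\rangle\le Ce_l .
\]
Let $L=\lceil h\log_2N\rceil$. Since $\E\{F(\zeta)-F(\zeta_L)\}\le2^{-L}$, we have
\[
\E|X\{F(\zeta)\}-X\{F(\zeta_L)\}|\le CN^{1/2}2^{-L/r}\le C .
\]
Also $\E X\{F(0)\}=0$. Therefore
\begin{equation}\label{eq:sume}
\E\sup_tX(t)\le C+C\sum_{l=1}^Le_l .
\end{equation}

\emph{Step 5: summing over many scales at once.}
Fix $j\ge1$ and $J_0\in\mathcal D_j$, and put $j^*=j+\lfloor j/h^2\rfloor$. Let $\Pi$ project on the span of the $b_J$ with $J\in\mathcal D_{j^*}$ and $J\subset J_0$. Its rank is at most $2^{j/h^2}$, and its range contains $b_J$ for every $J\subset J_0$ in $\mathcal D_l$, $j\le l\le j^*$. Let $(x',\zeta')$ be an independent copy of $(x,\zeta)$, and set
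\[
Z=\langle\Pi x,\Pi x'\rangle\,1\{\zeta\in J_0,\ \zeta'\in J_0\}.
\]
Because $h$ is even, (\ref{eq:tensor}) gives
\[
\E|Z|^h=\E Z^h=\big|\E[(\Pi x)^{\otimes h}1\{\zeta\in J_0\}]\big|^2\le C2^{-j}.
\]
For the intervals $J\in\mathcal D_l$ just described, the martingale $\E(Z\mid\zeta_l,\zeta'_l)$ equals $|b_J|^2$ when $\zeta,\zeta'\in J$. The events that $\zeta$ and $\zeta'$ lie in different halves of $J$ are disjoint as $J$ and $l$ vary, and have probability $4^{-l}/2$. Doob's $L^h$ inequality, which applies since $h\ge2$, gives
\[
\sum_{l=j}^{j^*}4^{-l}\sum_{J\in\mathcal D_l,\,J\subset J_0}|b_J|^r
\le2\,\E\max_l|\E(Z\mid\zeta_l,\zeta'_l)|^h\le C2^{-j}.
\]
Summing over $J_0$, we get $\sum_{l=j}^{j^*}e_l^r\le C$. A bounded number of such windows cover $[j,2j)$, so $\sum_{j\le l<2j}e_l\le Cj^{1-1/r}$. We sum this over $j=1,2,4,\ldots$ and use (\ref{eq:sume}) to obtain $\E\sup X\le CL^{1-1/r}$. The same bound holds for $-X$, and $\|X\|_\infty\le\sup X+\sup(-X)+|X(0)|$.
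\end{proof}

For an interval $J\subset[0,1]$ of length $|J|$, define the tent
\[
\varphi_J(t)=|J|^{\beta-1}\,\mathrm{dist}(t,\R\setminus J).
\]
If $f$ is a sum, with coefficients in $[-1,1]$, of tents on non-overlapping intervals of the same length $\Lambda$, then $f(0)=0$ and
\begin{equation}\label{eq:tent}
|f(t)-f(t')|\le\min(\Lambda^\beta,\Lambda^{\beta-1}|t-t'|)\le|t-t'|^\beta .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Suppose first that $\beta\le1/r$. Call the pairs $i$ with $2^b\le i<2^{b+1}$ block $b$. Give them the functions $y_i$ of Proposition \ref{prop:signs} with $m=2^b$, taking $y_i=0$ for small $b$. Put
\[
Y_{2i-1}=(-1)^i+y_i,\qquad Y_{2i}=(-1)^i-y_i .
\]
These curves belong to $\Hb$, and $\|\mu_N\|_\infty=O(N^{-1})$. Given $N$, let $b$ be the largest integer with $2^{b+2}\le N$. Then block $b$ lies in $U_N$ and $m>N/8$. Use the paired design with the signs of Proposition \ref{prop:signs} on block $b$ and independent uniform signs elsewhere. With $W_N=\sum_{k\in s_0}(-1)^{\lceil k/2\rceil}$ we have, uniformly in $t$,
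\begin{equation}\label{eq:decomp}
n^{1/2}X_N(t)=W_N+\sum_{i\le N/2}D_i\sigma_iy_i(t)+O(1).
\end{equation}
By the Central Limit Theorem for the hypergeometric law, $n^{-1/2}W_N\to N(0,1-\pi)$ in distribution.

Inclusion probabilities of fixed order $j$ for $s_0$ equal $(n/N)^j+O(N^{-1})$. Hence $\E(D_i)\to2\pi(1-\pi)$ and $\mathrm{cov}(D_i,D_{i'})=O(N^{-1})$ for $i\ne i'$. Condition on $\tau$ and on the signs of block $b$. At $t=\tau$, the sum in (\ref{eq:decomp}) then has variance $O(N)$, and its mean is $\E(D_1)\sum\sigma_iy_i(\tau)$, where $i$ runs over block $b$. Since $\omega^{-1/r}\rho_m\to\infty$ for $1\le\omega\le b$, Chebyshev's inequality gives
\begin{equation}\label{eq:prob}
\Pa(\|X_N\|_\infty\ge c\,\omega^{-1/r}\rho_n)\ge1-e^{-\omega}-o(1).
\end{equation}
The choice $\omega=1$ proves the result. If $\beta>1/r$, take $y_i=0$ and simple random sampling. The result then follows from the limit law of $W_N$.
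\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
Put $\kappa=(1/2-n/N)/2$, and let $m$ be the largest power of 2 not exceeding $\min(n,4\kappa^2N)$. Then $cN\le m\le N/4$ for large $N$. We use the representation of the hypergeometric law as a sum of independent Bernoulli variables (Vatutin \& Mikhailov, 1982), together with a bound on their means.

The monic polynomial $f_m$ is proportional to the derivative of order $N-m$ of $u^{N-n}(u-1)^n$. By Rolle's theorem its zeros $p_1,\ldots,p_m$ lie in $[0,1]$. Let $u\in[1/2,1]$. We have $f_1(u)\ge\kappa f_0(u)>0$. If $f_j(u)\ge\kappa f_{j-1}(u)>0$ and $j<m$, then (\ref{eq:rec}) gives
\[
(N-j)f_{j+1}(u)\ge\{2\kappa N-j/(4\kappa)\}f_j(u)\ge\kappa Nf_j(u).
\]
Hence $f_m(u)>0$, and every $p_k$ is less than $1/2$. Comparing coefficients in $f_m(u)=\prod_k(u-p_k)$ shows that the average of $\prod_{k\in S}p_k$ over the sets $S$ of size $j$ is the inclusion probability of order $j$ of simple random sampling.

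Permute the numbers $2p_k$ uniformly at random, and let $I'_1,\ldots,I'_m$ be conditionally independent Bernoulli variables with these means. Independently, draw a point $e$ of the space (\ref{eq:abi}), with signs $\sigma_k(e)$. For $k\le m$ put
\[
I_k=I'_k\,1\{\sigma_k(e)=1\}.
\]
The moments of $(I_1,\ldots,I_m)$ up to order $r+1$ are those of simple random sampling. Complete the sample by a simple random sample of size $n-\sum_{k\le m}I_k$ from the other units, which is possible because $m\le n\le N-m$. Given $I_1,\ldots,I_m$, the probability that $S\subset s$ is a polynomial of degree at most $|S|$ in these indicators. It is the same polynomial as under simple random sampling, so the design is simple to order $r+1$.

Divide $[0,1]$ into $L_m$ equal intervals $J_e$, with midpoints $t_e$. For signs $\varepsilon_e$, let
\[
Y_k=\sum_e\varepsilon_e\,1\{\sigma_k(e)=-1\}\,\varphi_{J_e}\quad(k\le m),\qquad Y_k=0\quad(k>m).
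\]
By (\ref{eq:tent}) these curves belong to $\Hb$. When $e$ is drawn, the sampled curves do not depend on $\varepsilon_e$, whereas
\[
\mu_N(t_e)=\varepsilon_e\,\frac{L_m^{-\beta}}{2N}\,\#\{k\le m:\sigma_k(e)=-1\}.
\]
The risk of any estimator, averaged over independent uniform signs $\varepsilon_e$, is therefore at least $mL_m^{-\beta}/(4N)\ge cn^{-h\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
(a) By (\ref{eq:mom}) and Jensen's inequality, $\E X_N(0)^r\le C$ and $\E|X_N(t)-X_N(t')|^r\le C|t-t'|^{r\beta}$. As $r\beta>1$, these bounds imply tightness (Billingsley, 1968, Theorem 12.3).

(b) Use the construction in the proof of Proposition \ref{prop:lower}, with $\omega=\lceil\log b\rceil$. Then (iii) follows from (\ref{eq:prob}). For fixed $t$, the sum in (\ref{eq:decomp}) is centred and has variance at most $\sum_{i\le N/2}\|y_i\|_\infty^2=o(N)$. This gives (i). Finally, $\|Y_k-(-1)^{\lceil k/2\rceil}\|_\infty\to0$, so that
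\[
n\widehat\gamma_N(t,t')=(1-n/N)\{1-(W_N/n)^2\}+o(1)
\]
uniformly in $t$, $t'$ and the sample. This gives (ii).
\end{proof}

We now prove the results of Section \ref{sec:designs}, ending with Proposition \ref{prop:signs}, which uses the other two. Write $\|Q\|_p$ for the $L^p$ norm of $Q(\xi)$. A polynomial of degree at most $r$ in independent standard Gaussian variables has $L^4$ norm at most $3^{r/2}$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). These two norms are unchanged when the Gaussian vector is replaced by $\xi$. H\"older's inequality then gives
\begin{equation}\label{eq:hyper}
\|Q\|_2\le3^r\|Q\|_1,\qquad\deg Q\le r .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:riesz}]
Select some of the groups, and let $O$ be the set of elements of $V$ that are in no selected group. For a selected $u$, let $P_u$ be the sum of $c_\alpha H_\alpha$ over the $\alpha\in\mathcal A_u$ supported in $G_u\cup O$.

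Fix $\xi_O$ and put $N_u=\{\E(P_u^2\mid\xi_O)\}^{1/2}$. On polynomials $Q$ of degree at most $r$ in $\xi_{G_u}$, the functional $Q\mapsto\E(QP_u\mid\xi_O)/N_u$ is bounded by $3^r\|Q\|_1$, because of (\ref{eq:hyper}). By the Hahn--Banach theorem it is represented by a function $\psi_u(\xi_{G_u})$ with $|\psi_u|\le3^r$. We take $\psi_u=0$ if $N_u=0$.

The function $\psi_u$ is orthogonal to all polynomials of degree at most $h$ in $\xi_{G_u}$. Since $\E(P\mid\xi_O,\xi_{G_u})-P_u$ is such a polynomial, $\E(P\psi_u\mid\xi_O)=N_u$. No monomial of $P$ has degree greater than $h$ in two different groups, so $P$ is orthogonal to every product of two or more distinct $\psi_u$. With $u$ running over the selected groups, it follows that
\[
0\le\E\Big\{P\prod_u(1-3^{-r}\psi_u)\ \Big|\ \xi_O\Big\}=\E(P\mid\xi_O)-3^{-r}\sum_uN_u .
\]
As $\E N_u\ge\|P_u\|_1\ge3^{-r}\|P_u\|_2$, we obtain $\sum_u\|P_u\|_2\le9^r\,\E P(\xi)$.

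Now select the groups independently with probability $1/2$, and put $P_u=0$ if $u$ is not selected. Let $s_u^2=\sum_{\alpha\in\mathcal A_u}c_\alpha^2$. Each $\alpha\in\mathcal A_u$ meets at most $h-1$ other groups, so it appears in $P_u$ with probability at least $2^{-h}$. The average of $\|P_u\|_2^2$ is thus at least $2^{-h}s_u^2$. Since $\|P_u\|_2\le s_u$, the average of $\|P_u\|_2$ is at least $2^{-h}s_u$, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
Write $P_r(z)=\sum_{\bv}c(\bv)z_{\bv}$, where $\bv=(v_1,\ldots,v_r)$ runs over $V^r$, $z_{\bv}=z_{v_1}\cdots z_{v_r}$, and $c(\cdot)$ is symmetric. For $|\alpha|=r$, the sum of $c(\bv)^2$ over the tuples with multiplicities $\alpha$ equals $c_\alpha^2/r!$.

Given $\bv$, the \emph{weight} $a(w)$ of a node $w$ is the number of $i$ such that $v_i$ is $w$ or a descendant of $w$. We then say that $v_i$ is below $w$. Let $\mathcal T=\{w\in V:a(w)\ge1\}$, and write $B_w=B_{|w|}$ and $g_w=g_{|w|}$. The nodes of weight greater than $h$ form a path from the root, whose last node we call the \emph{centre}.

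Let $\ell$ be the level of the last node of weight $r$. The \emph{shape} of $\bv$ is the matrix with entries $|v_i\wedge v_{i'}|-\ell$, where $\wedge$ denotes the last common ancestor. The shape determines the numbers
\[
p=\#\{w:a(w)=h\},\qquad q=\#\{w:a(w)\notin\{0,h,r\}\},
\]
and its entries lie between $0$ and $p+q$. The shape and the centre together determine $\ell$, and hence the levels and weights of all the nodes of $\mathcal T$.

\emph{Step 1: moments.}
Call $w\in\mathcal T$ \emph{live} if every $v_i$ below $w$ has level less than $|w|+2^{\nu(|w|)}$. Then
\[
z_{\bv}=\prod_{w\in\mathcal T}B_w^{a(w)/r}F_w(\eta_w),
\]
where $F_w(\eta)=\eta^{a(w)}$ if $w$ is live and $F_w(\eta)=1\{\eta=1\}$ otherwise. Let $S_w$ be the sum of $|F_w|$ over the list (\ref{eq:list}). It equals $1+g_w^{1-a(w)/h}$ if $h$ is odd and $w$ is live, and 1 in all other cases.

The expectation of $\prod_wF_w(\eta_w)$ factorises over the parents. A parent with children $w_1,\ldots,w_j$ in $\mathcal T$ contributes at most $j^j\prod_i(S_{w_i}/B_{w_i})$ in absolute value. At most $2r$ nodes of $\mathcal T$ have a sibling in $\mathcal T$, so the product of the factors $j^j$ is bounded. We treat the $S_w$ according to the weight.
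\begin{itemize}
\item If $a(w)>h$, then $S_w\le1+2^{-\{\nu(|w|)+1\}^2}$. All these nodes have a common $v_i$ below them, of level $l$ say. A live one has its level in $(l-2^{\nu(|w|)},l]$, so there is at most one for each value of $\nu$. The product of these $S_w$ is therefore bounded.
\item If $a(w)=h$, then $S_w\le2$. If moreover $w$ has no sibling in $\mathcal T$, the factor of its parent is exactly $\E F_w(\eta_w)$. This is $0$ if $h$ is odd and $w$ is live, and $1/B_w$ otherwise.
\item If $a(w)<h$, then $g_w^{1-a(w)/h}\ge2$, so $S_w\le g_w^{2\{1-a(w)/h\}}=B_w^{\{h-a(w)\}/(2r)}$.
\end{itemize}
Consequently
\[
|\E z_{\bv}|\le C\prod_{w\in\mathcal T}B_w^{a(w)/r-1}\prod_{w\in\mathcal T,\ a(w)<h}B_w^{\{h-a(w)\}/(2r)} .
\]
At most $\prod_{w\in\mathcal T,\,a(w)\le h}B_w$ tuples have a given shape and a given centre. Summing over these tuples, we obtain
\begin{equation}\label{eq:gamma}
\Big\{\sum_{\bv}(\E z_{\bv})^2\Big\}^{1/2}\le C\prod_{a(w)\notin\{0,h,r\}}B_w^{-1/(2r)}
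=C\prod_{a(w)\notin\{0,h,r\}}4^{-\{\nu(|w|)+1\}^2}.
\end{equation}
In particular the left side is at most $C4^{-q}$.

\emph{Step 2: cancellation for odd $h$.}
Let $h$ be odd and $p\ge4$, and suppose that $\E z_{\bv}\ne0$. The sets of indices below two nodes of weight $h$ are equal or disjoint. These nodes therefore form at most two paths, one for each set. One of the paths occupies levels $j_0,\ldots,j_1$ with $j_1-j_0\ge p/2-1\ge p/4$. Choose $j\in(j_0,j_1]$ with the largest value of $\nu(j)$. This interval contains no multiple of $2^{\nu(j)+1}$, so $p<2^{\nu(j)+3}$.

The node of level $j$ on this path has no sibling in $\mathcal T$, because its parent also has weight $h$. By Step 1 it is not live. Hence some $v_i$ below it has level at least $j'=j+2^{\nu(j)}$. Now $\nu(j')>\nu(j)$, so $j'>j_1$. The node of level $j'$ above this $v_i$ thus has weight between 1 and $h-1$, and it appears in the product (\ref{eq:gamma}). Moreover $\nu(j')+1\ge\nu(j)+2>\log_2(p/2)$.

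The sum of the exponents $\{\nu(|w|)+1\}^2$ in (\ref{eq:gamma}) is then at least $q$ and at least $\{\log_2(p/2)\}^2$. In all cases, the left side of (\ref{eq:gamma}) is at most $C\Gamma$, where
\[
\Gamma=\begin{cases}2^{-q-\{\log_2(p/2)\}^2}, & h \mbox{ odd and } p\ge4,\\ 2^{-q}, & \mbox{otherwise}.\end{cases}
\]
This bound depends only on the shape.

\emph{Step 3: summing over the centres.}
Fix a shape, with diagonal entries $l_1,\ldots,l_r$. Each set $\{\ell+l_1,\ldots,\ell+l_r\}$ meets fewer than $r^2$ of its other translates. The values of $\ell$ can therefore be divided into $r^2$ classes, within each of which these sets are disjoint.

Fix a class. For each possible centre $u$, with its value of $\ell$ in the class, let $G_u$ consist of the nodes of $V$ below $u$ whose level is one of the $\ell+l_i$. The sets $G_u$ are disjoint, and a tuple with centre $u$ has more than $h$ entries in $G_u$. Apply the Cauchy--Schwarz inequality for each centre, and then Proposition \ref{prop:riesz} for each class. This gives
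\[
\sum_{\bv\text{ of the given shape}}|c(\bv)\,\E z_{\bv}|\le C\,\Gamma\,\E P(\xi).
\]

\emph{Step 4: summing over the shapes.}
At most $(p+q+1)^{r^2}$ shapes have given values of $p$ and $q$. For odd $h$ the sum of $\Gamma$ over all shapes is therefore bounded.

For even $h$, the vector $z$ vanishes off the main path, so only tuples lying on one path contribute. Up to a permutation of the indices, their shape is given by the gaps $\delta_1,\ldots,\delta_{r-1}\ge0$ between successive levels. We have $p=\delta_h\le K$ and $q=\sum_{i\ne h}\delta_i$. The sum of $\Gamma$ over these shapes is at most $CK$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:signs}]
If $\beta<1/r$, take the signs $\sigma_i(e)$ of the space (\ref{eq:abi}), and divide $[0,1]$ into $L_m$ equal intervals $J_e$. Put $y_i=\sum_e\sigma_i(e)\varphi_{J_e}$, which belongs to $\Hb$ by (\ref{eq:tent}). When $e$ is drawn, let $\tau$ be the midpoint of $J_e$. Then $\|y_i\|_\infty=L_m^{-\beta}/2$ and $m^{-1/2}\sum_i\sigma_iy_i(\tau)=m^{1/2}L_m^{-\beta}/2\ge c\rho_m$.

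Let now $\beta=1/r$. Use the tree of depth $K=\lfloor c_0b\rfloor$, where the small constant $c_0$ is chosen in Step 2.

\emph{Step 1: matching Gaussian moments.}
Put $R=M^{r(r+2)}$ and $a=(c_1R/A_K)^{1/r}$, with $0<c_1\le1$. Let $P\in\mathcal P_+$. By (\ref{eq:hyper}), each of its at most $(M+1)^r$ Hermite coefficients is bounded by $3^r\,\E P(\xi)$. The coordinates of $az$ are bounded by $(RM)^{1/r}$. Hence
\[
R^{-1}|P(az)-P_r(az)|\le CR^{-1}M^r(RM)^{1-1/r}\,\E P(\xi)\le CM^{-1}\,\E P(\xi).
\]
By Proposition \ref{prop:tree}, $R^{-1}\E P_r(az)\le Cc_1\,\E P(\xi)$. For a small constant $c_1$ and all large $K$, the linear functional
\[
P\mapsto\E P(\xi)-R^{-1}\,\E P(az)
\]
is therefore nonnegative on $\mathcal P_+$. By Farkas's lemma it is integration against a nonnegative measure on the finite set $\Omega^V$. Taking $P=1$ shows that this measure has mass $1-1/R$.

We thus obtain a random vector in $\R^V$ that equals $az$ with probability $1/R$, lies in $\Omega^V$ otherwise, and has standard Gaussian moments up to order $r$. Take $\omega R$ independent copies, indexed by disjoint copies of the tree, and denote all their coordinates by $x_v$. Call a tree \emph{active} if the first alternative occurs for it. With probability at least $1-e^{-\omega}$, some tree is active.

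\emph{Step 2: the signs.}
Let $M'$ be the least power of 2 with $M'\ge\omega RM$. As $M\le e^{CK}$ and $\omega\le b$, we can choose $c_0$ so that $M'(RM)^{1/r}\le m^{1/2}$ for large $b$. Split $\{1,\ldots,m\}$ into $M'$ equal blocks. A Hadamard matrix of order $M'$ gives $M'$ orthonormal vectors of $\R^m$ that are constant on the blocks and have entries $\pm m^{-1/2}$. Assign a different one, $u_v$, to each node $v$. Complete the $M'$ vectors to an orthonormal basis with the Haar vectors of mean zero in each block. Put
\[
\theta=c_2\Big(\sum_vx_vu_v+\sum_u\xi_uu\Big),
\]
where $u$ runs over the unassigned basis vectors and the $\xi_u$ are new independent Gauss--Hermite variables.

In any coordinate, the Hadamard vectors contribute at most $CM'(RM)^{1/r}m^{-1/2}\le C$ to the expression in brackets. The Haar vectors contribute at most $C\sum_{j\ge1}2^{-j/2}$. So $\theta\in[-1,1]^m$ for a small constant $c_2$. By orthogonal invariance, $\theta/c_2$ has standard Gaussian moments up to order $r$. In particular $\E\prod_{i\in S}\theta_i=0$ for $1\le|S|\le r$.

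Given all the preceding variables, draw independent signs $\sigma_i$ with means $\theta_i$. Unconditionally they are $r$-wise independent. Multiplying them all by one more independent uniform sign makes them $(r+1)$-wise independent, because $r+1$ is odd. This does not change $|\sum_i\sigma_iy_i(\tau)|$, so we omit it below.

\emph{Step 3: the curves.}
Divide $[0,1]$ into $\omega R$ equal intervals, one for each root, and divide the interval of each node equally among its children. A node $v$ receives an interval $J_v$ of length $(\omega RT_{|v|})^{-1}$. Put
\[
y_i(t)=c_3\sum_vm^{1/2}u_v(i)\,\varphi_{J_v}(t).
\]
Apply the first inequality of (\ref{eq:tent}) at each level. The lengths decrease at least geometrically and $0<\beta<1$, so the sum of these bounds is at most $C|t-t'|^\beta$. Hence $y_i\in\Hb$ for a small constant $c_3$. Also $y_i(0)=0$ and $\|y_i\|_\infty\le CR^{-1/r}\to0$.

If no tree is active, put $\tau=0$. Otherwise let $w_1,\ldots,w_K$ be the main path of the first active tree, and let $\tau$ be the midpoint of $J_{w_K}$. Only the tents of this path are nonzero at $\tau$, and $x_{w_l}=aT_l^{1/r}$. Therefore
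\[
m^{-1/2}\sum_i\theta_iy_i(\tau)=c_2c_3\sum_{l=1}^Kx_{w_l}\varphi_{J_{w_l}}(\tau)
=c_2c_3\Big(\frac{c_1}{\omega A_K}\Big)^{1/r}\sum_{l=1}^K\frac{\mathrm{dist}(\tau,\R\setminus J_{w_l})}{|J_{w_l}|}.
\]
For $l<K$, the $l$th ratio is at least $1/4$ when $J_{w_{l+1}}$ lies in the middle half of $J_{w_l}$. These events are independent and have probability $1/2$. The last sum thus exceeds $K/10$ with conditional probability tending to one.

Finally, given $\theta$ and $\tau$, the variable $m^{-1/2}\sum_i(\sigma_i-\theta_i)y_i(\tau)$ is centred and has variance at most 1. Since $KA_K^{-1/r}\ge c\rho_m$ and $\omega^{-1/r}\rho_m\to\infty$, Chebyshev's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abi} Alon, N., Babai, L. \& Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \textit{J. Algorithms} \textbf{7}, 567--583.

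\bibitem{bcc} Bertail, P., Chautru, E. \& Cl\'emen\c{c}on, S. (2017). Empirical processes in survey sampling with (conditional) Poisson designs. \textit{Scand. J. Statist.} \textbf{44}, 97--111.

\bibitem{bil} Billingsley, P. (1968). \textit{Convergence of Probability Measures}. New York: Wiley.

\bibitem{blr} Boistard, H., Lopuha\"a, H. P. \& Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. \textit{Ann. Statist.} \textbf{45}, 1728--1758.

\bibitem{bra} Braverman, V., Chestnut, S. R., Ivkin, N., Nelson, J., Wang, Z. \& Woodruff, D. P. (2017). BPTree: an $\ell_2$ heavy hitters algorithm using constant memory. In \textit{Proc. 36th ACM Symposium on Principles of Database Systems}.

\bibitem{cdj} Cardot, H., Degras, D. \& Josserand, E. (2013). Confidence bands for Horvitz--Thompson estimators using sampled noisy functional data. \textit{Bernoulli} \textbf{19}, 2067--2097.

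\bibitem{cgl13} Cardot, H., Goga, C. \& Lardin, P. (2013). Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. \textit{Electron. J. Statist.} \textbf{7}, 562--596.

\bibitem{cgl14} Cardot, H., Goga, C. \& Lardin, P. (2014). Variance estimation and asymptotic confidence bands for the mean estimator of sampled functional data with high entropy unequal probability sampling designs. \textit{Scand. J. Statist.} \textbf{41}, 516--534.

\bibitem{cj} Cardot, H. \& Josserand, E. (2011). Horvitz--Thompson estimators for functional data: asymptotic confidence bands and optimal allocation for stratified sampling. \textit{Biometrika} \textbf{98}, 107--118. arXiv:0912.3891.

\bibitem{hr} Halberstam, H. \& Roth, K. F. (1966). \textit{Sequences}. Oxford: Clarendon Press.

\bibitem{hw} Han, Q. \& Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. \textit{Ann. Statist.} \textbf{49}, 459--485.

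\bibitem{jan} Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge: Cambridge University Press.

\bibitem{men} Menshov, D. (1923). Sur les s\'eries de fonctions orthogonales. \textit{Fund. Math.} \textbf{4}, 82--105.

\bibitem{nar} Narayanan, S. (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

\bibitem{pyy} Peled, R., Yadin, A. \& Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \textit{Random Structures Algorithms} \textbf{38}, 502--525.

\bibitem{vm} Vatutin, V. A. \& Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \textit{Theory Probab. Appl.} \textbf{27}, 734--743.

\end{thebibliography}

\end{document}
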